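# ADDITIVE VIOLATION ONE IS HARD FOR DEGREE BOUNDED MATROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MINIMUM BOUNDED DEGREE MATROID BASIS problem one seeks a cheapest basis whose intersection with each hyperedge of a given hypergraph lies between prescribed bounds. Let $\Delta$ be the maximum degree of the hypergraph. Király, Lau and Singh showed that cost at most OPT can be attained with additive violation $\Delta-1$ if all bounds are upper bounds. They left open whether the same is possible when lower and upper bounds occur together. We show that it is not, unless P = NP. For $\Delta=2$ it is NP-hard to find a basis of cost at most $1.01\cdot\mathrm{OPT}$ that violates each bound by at most one, even for partition matroids and 0-1 costs. Hence the two-sided spanning tree theorem of Singh and Lau does not extend to matroids, and the best violation attainable in polynomial time at cost at most OPT for $\Delta=2$ is exactly two. An example with 32 elements shows unconditionally that the natural linear program cannot always be rounded with violation one and no loss in cost. For $\Delta=3$ we prove that violation one is NP-hard even with upper bounds only and no costs, so the guarantee $\Delta-1$ is optimal in that case. Both hardness results also hold for the MINIMUM CROSSING SPANNING TREE problem.

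## 1. Introduction

Iterative relaxation handles NP-hard degree constraints by allowing a small additive error in them while giving up nothing in the cost. For spanning trees the outcome is best possible: Singh and Lau [12] obtain error one, even when the nodes have both lower and upper degree bounds. For matroids, the known guarantees depend on whether one or both kinds of bounds are present. In this paper we show that this difference belongs to the problem and not only to the method.

An instance of MINIMUM BOUNDED DEGREE MATROID BASIS consists of a matroid $M$ on a ground set $V$, costs $c:V\to\mathbb{R}$, a hypergraph $H=(V,E)$ of maximum degree $\Delta$, and integer bounds $f(e)$ and $g(e)$ for $e\in E$. Either bound of a hyperedge may be absent. The *violation* of a basis $B$ is the least $\nu\ge 0$ such that
$$f(e)-\nu\le |B\cap e|\le g(e)+\nu\qquad\text{for every } e\in E.$$
A basis with violation zero is *feasible*, and an instance is feasible if it has such a basis. OPT denotes the minimum cost of a feasible basis.

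Király, Lau and Singh [9] find, in polynomial time, a basis of cost at most OPT and violation at most $2\Delta-1$. Using an argument of Bansal, Khandekar and Nagarajan [3], they reduce the violation to $\Delta-1$ if all bounds are upper bounds, or if all are lower bounds. Later work includes the bound $O(\sqrt{\Delta}\log|V|)$ of Bansal and Nagarajan [4], and a version for weighted constraints due to Bérczi, Liu, Reis and Tarnawski [5].

Additive lower bounds were proved by Bansal et al. [2] for crossing spanning trees, by Olver and Zenklusen [11] for chain-constrained spanning trees, and by Charikar, Newman and Nikolov [6] for discrepancy. In those results an element may lie in many constraints, so they do not decide whether the guarantees of [9] are sharp for a given small $\Delta$. For $\Delta=2$ and $\Delta=3$ we know of no earlier lower bound beyond the NP-hardness of violation zero.

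All our instances use very simple matroids. A *paired matroid* is a partition matroid whose classes have two elements each, and whose bases contain one element of each class.

### 1.1. Lower and Upper Bounds

Degree bounded spanning trees have $\Delta=2$, so the theorem of Singh and Lau suggests that violation $\Delta-1$ might be attainable with both kinds of bounds. Király, Lau and Singh [9, Remark 1] gave a basic solution with $\Delta=2$ at which their relaxation step cannot be applied. That example does not exclude other ways of rounding, or other algorithms, and the question appears in the problem collection [7]. Our main result answers it in the negative.

**Theorem 1.** *Unless P = NP, no polynomial time algorithm returns, for every feasible instance with $\Delta=2$ and with lower and upper bounds, a basis of violation at most one and cost at most $1.01\cdot\mathrm{OPT}$. This holds even for paired matroids and 0-1 costs. If the objective is instead to maximize a 0-1 weight, then, unless P = NP, no fixed positive fraction of the optimum can be guaranteed in polynomial time with violation at most one.*

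The obstruction already appears in a small instance. The *linear relaxation* of [9] minimizes the cost over the points $x$ of the base polytope that satisfy $f(e)\le x(e)\le g(e)$ for every $e\in E$.

**Theorem 2.** *There is an instance with $\Delta=2$, a paired matroid on 32 elements, and 16 hyperedges of size at most four, whose linear relaxation has a solution of cost $97/98$, while every basis of violation at most one has cost $1$.*

The guarantee stated in [9] for $\Delta=2$ is three, but the counting argument given there in fact yields two. We recall it in Section 4.2 and claim no novelty for it. Together with Theorem 1, it shows that two is the exact threshold for $\Delta=2$ at cost at most OPT, unless P = NP.

### 1.2. Upper Bounds Only

With one kind of bound, the guarantee $\Delta-1$ is optimal for $\Delta=2$ because of the Hamiltonian path problem. We show that it is also optimal for $\Delta=3$, and here costs are not needed.

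**Theorem 3.** *For instances with $\Delta=3$, a paired matroid and upper bounds only, it is NP-hard to distinguish between the case that some basis is feasible and the case that every basis has violation at least two. The same holds with lower bounds only.*

The difficulty in these reductions is that any single exchange, applied to a feasible basis, gives a basis of violation at most one. Thus no single element can reliably carry a truth value, and the usual copying of variables in bounded occurrence reductions [13] fails.

We work instead with integer variables that obey a growing linear recurrence, in which each step may be off by one. For $\Delta=2$ the recurrence is
$$t_i=t_{i-1}+t_{i-2}+t_{i-4}.$$
It fits within degree two when its steps are written alternately as upper and lower bounds. The total effect of all the errors is slightly smaller than the effect of changing the input by $3/2$. We can force a deviation of almost $3/2$ in the input of one of two such recurrences. The resulting deviation of the output is large enough to survive inexact copying, and this allows a reduction from a hypergraph coloring problem of Guruswami and Lee [8]. Forcing a deviation by a case analysis on a few bits is in the spirit of Kunisky's discrepancy lower bound [10].

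Section 2 gives two applications. Section 3 contains the part of the reduction common to Theorems 1 and 3. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5.

## 2. Applications

The spanning tree theorem of Singh and Lau concerns a graphic matroid together with the stars of the same graph. The following corollaries show that neither feature is enough on its own.

### 2.1. Minimum Crossing Spanning Tree

In this problem, as in [2, 9], the bounds are imposed on arbitrary edge sets of a graph, and the solution must be a spanning tree. Let $d$ be the largest number of these sets that contain a common edge. For upper bounds, violation $d-1$ at cost at most OPT is obtained in [3] and [9, Corollary 1].

**Corollary 1.** *Unless P = NP, neither of the following can be found in polynomial time for all feasible instances:*

1. *for $d=2$ with lower and upper bounds, a spanning tree of cost at most OPT and violation at most one;*
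2. *for $d=3$ with upper bounds only, a spanning tree of violation at most one.*

**Proof.** A paired matroid is the graphic matroid of a path in which every edge is doubled. Apply Theorems 1 and 3. ∎

### 2.2. Degree Bounds at the Nodes of a Graph

Suppose that the edges of a multigraph are grouped into pairs, and one edge must be selected from each pair. The selected edges should have minimum cost subject to lower and upper bounds on the node degrees.

**Corollary 2.** *Unless P = NP, no polynomial time algorithm finds, for every feasible instance, a selection of cost at most OPT that violates each degree bound by at most one.*

**Proof.** Take an instance from Theorem 1 and create a node for each hyperedge. Each element becomes an edge joining the nodes of the hyperedges that contain it. If there are fewer than two of these, the missing endpoints are new nodes without bounds. ∎

## 3. The Reduction

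### 3.1. Systems of Inequalities

A *system* has finitely many integer variables. Each variable $x$ has a range $\{0,\dots,U_x\}$, with $U_x$ written in unary. Each constraint has the form $\ell\le b$, where $b$ is an integer and $\ell$ is a linear form with coefficients in $\{0,1,-1\}$. An *assignment* gives each variable a value in its range. Its *violation* is the least $\nu\ge0$ such that $\ell\le b+\nu$ for every constraint, and it is *feasible* if $\nu=0$.

Each constraint is also declared to be *upper* or *lower*. This does not affect its meaning, but it determines the signs of the occurrences of the variables in it:

| | coefficient $+1$ | coefficient $-1$ |
|---|---|---|
| upper constraint | positive | negative |
| lower constraint | negative | positive |

A system has *degree at most $d$* if every variable has at most $d$ positive and at most $d$ negative occurrences.

**Claim 3.1.** *From a system of degree at most $d$ one can construct, in polynomial time, an instance on a paired matroid with $\Delta\le d$, together with a violation-preserving map from its bases onto the assignments. Upper constraints become upper bounds, and lower constraints become lower bounds.*

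**Proof.** For a variable $x$, create $U_x$ classes of two elements. Let $P_x$ contain one element of each of these classes, and let $N_x$ contain the others. A basis $B$ defines the assignment $x=|B\cap P_x|$, and then $|B\cap N_x|=U_x-x$. Every assignment arises in this way.

For a constraint $\ell\le b$, let the hyperedge $e$ be the union of the sets $P_x$ over its positive occurrences and the sets $N_x$ over its negative occurrences. Let $C$ be the sum of $U_x$ over the negative occurrences. If the constraint is upper, then $|B\cap e|=C+\ell$, and we set $g(e)=C+b$. If it is lower, then $|B\cap e|=C-\ell$, and we set $f(e)=C-b$. In both cases the bound and the constraint are violated by the same amount. Each element lies in at most $d$ hyperedges. ∎

For a 0-1 variable $z$, the sets $P_z$ and $N_z$ are singletons. Giving cost one to one of these two elements adds $z$ or $1-z$, respectively, to the objective.

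### 3.2. From Gadgets to Hardness

We use the following theorem, which belongs to a line of work begun by Austrin, Guruswami and Håstad [1]. A vertex set of a hypergraph is *independent* if it contains no hyperedge.

**Theorem 4** (Guruswami and Lee [8]). *Fix integers $Q,k\ge2$ and a real $\delta>0$. Given a $Qk$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish between the following cases.*

- *The vertices can be colored with $k$ colors so that each hyperedge contains at least $Q-1$ vertices of each color.*
- *Every independent set has fewer than $\delta n$ vertices.*

A *$(d,k,J)$-gadget of scale $L$*, where $L$ is a positive integer, is a system with a 0-1 variable $z$ called the *trigger*, $J$ other variables $o_1,\dots,o_J$ called the *outputs*, and a list $\sigma_1,\dots,\sigma_k$ of feasible assignments called the *states*. The states need not be distinct. Write
$$\mu_j=\frac1k\sum_{r=1}^k\sigma_r(o_j)$$
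for the average value of the $j$-th output. We require three properties.

- **(G1)** The system has degree at most $d$, and each output has at most $d-1$ positive occurrences.
- **(G2)** All ranges are contained in $\{0,\dots,4L\}$, and $\sigma_1(z)=1$.
- **(G3)** Every assignment of violation at most one with $z=1$ satisfies $o_j\ge\mu_j+L/1000$ for some $j$.

**Claim 3.2.** *Fix $d,k\ge2$, $J\ge1$ and $\varepsilon>0$. Suppose that for every $m\ge1$ one can construct, in time polynomial in $m$, a $(d,k,J)$-gadget whose scale satisfies $2000m\le L\le6000m$. Then, given a system of degree at most $d$ with $n\ge2k$ marked 0-1 variables $z_1,\dots,z_n$, it is NP-hard to distinguish between the following cases.*

- **(Yes)** *Some feasible assignment has $\sum_u z_u\ge n/k$.*
- **(No)** *Every assignment of violation at most one has $\sum_u z_u<\varepsilon n/k$.*

*The hard systems consist of $n$ disjoint copies of a gadget, whose triggers are the marked variables, together with further variables and upper constraints that involve no trigger.*

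**Proof.** Apply Theorem 4 with $Q=10^4$ and $\delta=\varepsilon/(kJ)$. Let the given hypergraph have vertices $1,\dots,n$ and hyperedges $F_1,\dots,F_m$. We may assume that $m\ge1$, so $n\ge Qk\ge 2k$.

For each vertex $u$, take a copy of the gadget, with trigger $z_u$ and outputs $o_{u,j}$. Put $w_{u,j,0}=o_{u,j}$, and introduce variables $w_{u,j,1},\dots,w_{u,j,m}$ with range $\{0,\dots,4L\}$. For $1\le j\le J$ and $1\le i\le m$, add the upper constraints
$$w_{u,j,i-1}-w_{u,j,i}\le0\qquad(1\le u\le n),\tag{1}$$
$$\sum_{u\in F_i}w_{u,j,i}\le(Q-1)k\mu_j+4kL.\tag{2}$$
The right-hand side of (2) is an integer because $k\mu_j$ is. Each new variable has one negative and at most two positive occurrences, and each output gains one positive occurrence. By (G1), the degree is at most $d$. The system has polynomial size.

Suppose first that the coloring of Theorem 4 exists. Rename the colors so that at least $n/k$ vertices have color 1. If $u$ has color $r$, put its gadget in state $\sigma_r$, and set $w_{u,j,i}=o_{u,j}$ for all $i$ and $j$. The gadget constraints and (1) hold. To check (2), choose $Q-1$ vertices of each color in $F_i$. Together they contribute $(Q-1)k\mu_j$, and each of the remaining $k$ vertices contributes at most $4L$. So the assignment is feasible, and $\sum_u z_u\ge n/k$ by (G2).

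Suppose now that every independent set has fewer than $\delta n$ vertices. Consider an assignment of violation at most one, and let
$$Z_j=\{u: o_{u,j}\ge\mu_j+L/1000\}.$$
Each constraint (1) is violated by at most one, and $m\le L/2000$. Hence for $u\in Z_j$ and every $i$,
$$w_{u,j,i}\ge o_{u,j}-m\ge\mu_j+L/2000 .$$
If $F_i\subseteq Z_j$, then the left-hand side of (2) is at least $Qk\mu_j+5kL$. As $\mu_j\ge0$, this exceeds the right-hand side by at least $kL>1$, which is impossible. Thus every $Z_j$ is independent. By (G3), every $u$ with $z_u=1$ belongs to some $Z_j$. Therefore $\sum_u z_u<J\delta n=\varepsilon n/k$. ∎

## 4. Lower and Upper Bounds

Let $z$ and $p$ be 0-1 variables, and let $s$ be one of the expressions
$$s_1=z+p,\qquad s_2=z+1-p.$$
The *amplifier* of length $h$ with input $s$ has variables $t_1,\dots,t_h$ and the constraints
$$t_{i-1}+t_{i-2}+t_{i-4}+[i\le2]\,s-t_i\le0\qquad(1\le i\le h).\tag{3}$$
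Here $t_i=0$ for $i\le0$, the bracket is 1 if its condition holds and 0 otherwise, and constant terms are moved to the right-hand side. Constraint $i$ is declared upper if $i$ is odd, and lower if $i$ is even.

**Claim 4.1.** *In an amplifier of length $h\ge2$, each $t_i$ has at most two positive and at most two negative occurrences, and $t_h$ occurs only once. Each of $z$ and $p$ has one positive and one negative occurrence.*

**Proof.** The variable $t_i$ has coefficient $-1$ in constraint $i$, and coefficient $+1$ in those of the constraints $i+1$, $i+2$, $i+4$ that exist. If $i$ is odd, its occurrences in constraints $i$ and $i+1$ are negative, and those in constraints $i+2$ and $i+4$ are positive. If $i$ is even, the signs are reversed. Each of $z$ and $p$ occurs only in constraints 1 and 2, with the same coefficient in both. One of these constraints is upper and the other is lower. ∎

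Define $\alpha_i=\beta_i=0$ for $i\le0$, and for $i\ge1$ let
$$\alpha_i=\alpha_{i-1}+\alpha_{i-2}+\alpha_{i-4}+[i\le2],\qquad \beta_i=\beta_{i-1}+\beta_{i-2}+\beta_{i-4}+1 .$$
These sequences measure the effect of the input and of the errors. Their first values are as follows.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\alpha_i$ | 1 | 2 | 3 | 5 | 9 | 16 | 28 | 49 | 86 |
| $\beta_i$ | 1 | 2 | 4 | 7 | 13 | 23 | 41 | 72 | 127 |

**Claim 4.2.** *The values $t_i=\alpha_i s$ satisfy (3) with equality. If $h\ge6$ and each constraint (3) is violated by at most one, then*
$$t_h\ge\Big(s-\frac{89}{60}\Big)\alpha_h .$$

**Proof.** The first statement follows from the definition of $\alpha_i$. Under the hypothesis of the second, induction on $i$ gives $t_i\ge\alpha_i s-\beta_i$. It therefore suffices to prove that
$$60\beta_i+30\le89\alpha_i\qquad(i\ge6).\tag{4}$$
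For $i=6,7,8,9$ this reads
$$1410\le1424,\qquad 2490\le2492,\qquad 4350\le4361,\qquad 7650\le7654.$$
For $i\ge10$, both sides of (4) satisfy the recurrence $y_i=y_{i-1}+y_{i-2}+y_{i-4}$, so (4) follows by induction. ∎

The proof below depends on the strict inequality $89/60<3/2$.

**Proof of Theorem 1.** Given $m\ge1$, let $h$ be the least index with $\alpha_h\ge2000m$, and put $L=\alpha_h$. Then $h\ge10$, $h=O(\log(2m))$, and $L\le3\alpha_{h-1}<6000m$. We construct a $(2,64,2)$-gadget of scale $L$.

Take the variables $z$ and $p$, and two amplifiers of length $h$ with inputs $s_1$ and $s_2$. All the variables $t_i$ have range $\{0,\dots,4L\}$. The trigger is $z$, and the output $o_j$ is the last variable of the amplifier with input $s_j$. Property (G1) follows from Claim 4.1.

Choose 64 states as follows. Set $z=1$ in $\sigma_1$ and $z=0$ in the others, and set $p=1$ in exactly 32 states. In each state, put $t_i=\alpha_i s_j$ in the $j$-th amplifier. These values lie between $0$ and $2L$, so the states are feasible and (G2) holds. Each of $s_1$ and $s_2$ has average $1/64+1/2$, and hence
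$$\mu_1=\mu_2=\frac{33}{64}L .$$

To verify (G3), consider an assignment of violation at most one with $z=1$. If $p=1$ then $s_1=2$, and if $p=0$ then $s_2=2$. For the corresponding $j$, Claim 4.2 gives
$$o_j\ge\frac{31}{60}L=\mu_j+\frac{L}{960}.$$

Thus Claim 3.2 applies with $d=2$, $k=64$ and any fixed $\varepsilon>0$. Claim 3.1 converts the resulting systems into instances on paired matroids with $\Delta=2$.

For the minimization problem, take $\varepsilon=1/4$ and choose 0-1 costs so that a basis has cost $\sum_u(1-z_u)$. In case (Yes), the instance is feasible and
$$1.01\cdot\mathrm{OPT}\le1.01\cdot\frac{63}{64}\,n<\frac{255}{256}\,n .$$
In case (No), every basis of violation at most one costs more than $255n/256$. An algorithm as in the theorem would distinguish the two cases: run it for its polynomial time bound, and accept if it returns a basis of violation at most one and cost less than $255n/256$.

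For the maximization problem, choose 0-1 weights so that a basis has weight $\sum_u z_u$. An algorithm that guarantees a fraction $\varepsilon$ of the optimum with violation at most one returns weight at least $\varepsilon n/64$ in case (Yes). In case (No), no such basis exists. ∎

**Remark 1.** Alternating upper and lower constraints is what lets $t_i$ contribute to three later terms. If all the constraints (3) were upper, the amplifier would have degree three. So the construction is consistent with the guarantee $\Delta-1$ for one kind of bound.

### 4.1. A Small Example

**Proof of Theorem 2.** Take 0-1 variables $z$ and $p$. For each $s\in\{s_1,s_2\}$, take a separate set of 0-1 variables $x_1,\dots,x_7$, with the following eight constraints:
$$
\begin{aligned}
&\text{1. (upper)}& s-x_1&\le0, &\qquad&\text{5. (upper)}& x_1+x_3+x_4-x_5&\le1,\\
&\text{2. (lower)}& s+x_1-x_2&\le1, &&\text{6. (lower)}& x_2+x_4+x_5-x_6&\le1,\\
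&\text{3. (upper)}& x_1+x_2-x_3&\le0, &&\text{7. (upper)}& x_3+x_5+x_6-x_7&\le1,\\
&\text{4. (lower)}& x_2+x_3-x_4&\le0, &&\text{8. (lower)}& x_4+x_6+x_7&\le1.
\end{aligned}
$$
The left-hand sides are those of an amplifier of length eight with its last variable deleted. By Claim 4.1, the system has degree at most two. It has 16 variables and 16 constraints, each involving at most four variables. Claim 3.1 turns it into an instance with 32 elements and 16 hyperedges of size at most four. Let the objective be $1-z$.

The base polytope of this paired matroid corresponds to the cube $[0,1]^{16}$. Set
$$z=\frac1{98},\qquad p=\frac12,\qquad (x_1,\dots,x_7)=\frac1{49}(25,1,26,27,29,8,14)$$
in both copies. Then $s_1=s_2=25/49$, and every constraint holds with equality. This is a solution of the linear relaxation with cost $97/98$.

Suppose that an assignment of violation at most one has $z=1$. In one of the two copies we have $s=2$. In that copy, constraints 1 to 7 successively force $x_1=1,\ x_2=1,\ \dots,\ x_7=1$. Constraint 8 is then violated by two, a contradiction. So every basis of violation at most one has $z=0$ and cost 1. Such bases do exist: set all the variables to zero. ∎

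### 4.2. Violation Two

For completeness, we explain why the argument of [9] matches Theorem 1.

**Proposition 1** (implicit in [9]). *For feasible instances with $\Delta\le2$ and a matroid given by an independence oracle, a basis of cost at most OPT and violation at most two can be found in polynomial time.*

**Proof.** Follow the algorithm of [9]. Repeatedly compute a basic optimal solution $x$ of the linear relaxation, delete the elements of value 0, contract those of value 1, and update the hyperedges and their bounds. We only change the rule for discarding a hyperedge.

Suppose that $0<x_v<1$ for every element of the current nonempty ground set $V$. As shown in [9, Section 3], there are a chain $\mathcal L$ of sets with tight rank constraints and a family $E'$ of tight hyperedges such that $|V|=|\mathcal L|+|E'|$ and all their characteristic vectors are linearly independent. Each member of $\mathcal L$ has at least two elements outside its predecessor (the empty set, for the first member), because the difference has positive integer $x$-value. Thus $|\mathcal L|\le|V|/2$.

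If every member of $E'$ had at least four elements, then also $|E'|\le|V|/2$, and both inequalities would be equalities. Then $V\in\mathcal L$, and every element would lie in exactly two members of $E'$. This contradicts linear independence.

Hence some tight hyperedge $e$ has at most three elements, and we discard it. The value $x(e)$ is 1 or 2 and satisfies the current bounds of $e$. Between zero and three of its current elements enter the final basis, so its bounds are violated by at most two. Each iteration removes an element or a hyperedge. The cost of the contracted elements plus the optimum of the current relaxation never increases, so the final cost is at most OPT. ∎

## 5. Upper Bounds Only

In this section all constraints are upper. The trigger can now have only three positive occurrences, so we use three amplifiers, each of which reads it once.

Given two input expressions $a$ and $b$, the amplifier of length $h$ now has variables $t_1,\dots,t_h$ and the constraints
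$$t_{i-1}+t_{i-2}+t_{i-3}+[i=1]\,a-t_i\le0\qquad(1\le i\le h),\tag{5}$$
where $t_0=b$ and $t_{-1}=t_{-2}=0$. Thus $a$ appears in the first constraint, and $b$ appears in the first three. Redefine $\alpha_i=\beta_i=0$ for $i\le0$ and, for $i\ge1$,
$$\alpha_i=\alpha_{i-1}+\alpha_{i-2}+\alpha_{i-3}+[i=1],\qquad\beta_i=\beta_{i-1}+\beta_{i-2}+\beta_{i-3}+1 .$$
Then $(\alpha_1,\dots,\alpha_6)=(1,1,2,4,7,13)$ and $(\beta_1,\dots,\beta_5)=(1,2,4,8,15)$. For $i\ge2$ we have
$$\alpha_{i+1}=2\alpha_i-\alpha_{i-3}\le2\alpha_i.\tag{6}$$

**Claim 5.1.** *The values $t_i=\alpha_i a+\alpha_{i+1}b$ satisfy (5) with equality. If $h\ge3$ and each constraint (5) is violated by at most one, then*
$$t_h\ge\Big(a-\frac{41}{42}\Big)\alpha_h+\Big(b-\frac23\Big)\alpha_{h+1}.$$

**Proof.** The formula in the first statement gives the prescribed values for $i=-2,-1,0$, and it satisfies the recurrence for $i\ge1$. Under the hypothesis of the second statement, induction gives $t_i\ge\alpha_i a+\alpha_{i+1}b-\beta_i$. It remains to show that
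$$42\beta_i+21\le41\alpha_i+28\alpha_{i+1}\qquad(i\ge3).$$
For $i=3,4,5$ this reads $189\le194$, $357\le360$ and $651\le651$. For $i\ge6$, both sides satisfy $y_i=y_{i-1}+y_{i-2}+y_{i-3}$, and induction completes the proof. ∎

**Proof of Theorem 3.** Given $m\ge1$, let $h$ be the least index with $\alpha_h\ge2000m$, and put $L=\alpha_h$. Then $h=O(\log(2m))$, and $L<4000m$ by (6). We construct a $(3,84,3)$-gadget of scale $L$.

Take 0-1 variables $z,p,q$, where $z$ is the trigger. Take three amplifiers of length $h$, with ranges $\{0,\dots,4L\}$ and inputs
$$(a_1,b_1)=(z,\ p),\qquad(a_2,b_2)=(z+1-p,\ q),\qquad(a_3,b_3)=(z+1-p,\ 1-q).$$
The output $o_j$ is the last variable of the $j$-th amplifier. All coefficients belong to $\{0,1,-1\}$, and the numbers of occurrences are as follows.

| | $z$ | $p$ | $q$ | $t_i$ with $i<h$ | $o_j$ |
|---|---|---|---|---|---|
| positive | 3 | 3 | 3 | at most 3 | 0 |
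| negative | 0 | 2 | 3 | 1 | 1 |

This proves (G1).

Choose 84 states so that $z=1$ only in $\sigma_1$, $p=1$ in exactly 28 states, and $q=1$ in exactly 42 states. In each state, put $t_i=\alpha_i a_j+\alpha_{i+1}b_j$ in the $j$-th amplifier. These values lie between $0$ and $2\alpha_h+\alpha_{h+1}\le4L$, so the states are feasible and (G2) holds. Averaging gives
$$\mu_1=\frac1{84}\alpha_h+\frac13\alpha_{h+1},\qquad\mu_2=\mu_3=\Big(\frac1{84}+\frac23\Big)\alpha_h+\frac12\alpha_{h+1}.$$

Consider an assignment of violation at most one with $z=1$. If $p=1$, then $(a_1,b_1)=(1,1)$, and Claim 5.1 gives
$$o_1\ge\frac1{42}\alpha_h+\frac13\alpha_{h+1}=\mu_1+\frac L{84}.$$
If $p=0$, then $(a_j,b_j)=(2,1)$ for $j=2$ or for $j=3$, depending on $q$. For this $j$, Claim 5.1 and (6) give
$$o_j\ge\frac{43}{42}\alpha_h+\frac13\alpha_{h+1}=\mu_j+\frac L{84}+\frac{2\alpha_h-\alpha_{h+1}}6\ge\mu_j+\frac L{84}.$$
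This proves (G3).

Apply Claim 3.2 with $d=3$, $k=84$ and $\varepsilon=1/2$, and add the upper constraint
$$-\sum_{u=1}^n z_u\le-\Big\lceil\frac n{84}\Big\rceil.\tag{7}$$
The triggers had no negative occurrences, so the degree is still at most three. In case (Yes), the enlarged system has a feasible assignment. On the other hand, an assignment that violates (7) by at most one has
$$\sum_u z_u\ge\frac n{84}-1\ge\frac n{168},$$
since $n\ge168$. So in case (No), the enlarged system has no assignment of violation at most one. Claim 3.1 now gives the theorem for upper bounds.

Declaring every constraint lower exchanges positive and negative occurrences and changes nothing else. This gives the theorem for lower bounds. ∎

## 6. Concluding Remarks

Assuming P ≠ NP, the least violation attainable in polynomial time at cost at most OPT is now known in two further cases. It is two for $\Delta=2$ with both kinds of bounds, and two for $\Delta=3$ with one kind.

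The proof of Theorem 1 uses the objective function to force many triggers to be one, because the triggers have no occurrence to spare. We do not know whether violation one is attainable for $\Delta=2$ with both kinds of bounds when there are no costs. Also, while Theorem 1 rules out $\Delta-1$ as a general guarantee for both kinds of bounds, it does not decide whether that guarantee holds for a given $\Delta\ge3$.
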